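\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\minhash}{\mathrm{minHash}}
\newcommand{\liftperm}{\mathrm{liftPerm}}
\newcommand{\lifthash}{\mathrm{liftHash}}
\newcommand{\dropperm}{\mathrm{dropPerm}}
\newcommand{\drophash}{\mathrm{dropHash}}

\title{A Short Proof of Minwise Independence under Insertion of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\minhash$ algorithm of Broder \textit{et al.} uses a minwise independent permutation to sketch binary vectors for Jaccard similarity. Pratap and Kulkarni showed how to update the permutation and the sketch when a feature is inserted. Their main theorem says that, for a vector with at most $k$ ones in dimension $d$ and a random insertion position, the updated permutation satisfies the minwise condition with probability $1-O(k/d)$. We give a one-paragraph proof that needs no auxiliary propositions. After one zero column is erased, inserting a feature is the same as overwriting a bit and keeping the old permutation. The proof identifies exactly when the condition fails, and gives the sharp bound $1-k/d$. The same argument covers multiple insertions and deletions.
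\end{abstract}

\section{Introduction}

Broder \textit{et al.}~\cite{BCFM} estimate the Jaccard similarity of binary vectors by means of random permutations. For $X\in\{0,1\}^d$ with support $S(X)=\{i:x_i=1\}$, and a permutation $\pi$ of $[d]=\{1,\dots,d\}$, the sketch is
\[
\minhash_\pi(X)=\min_{i\in S(X)}\pi(i).
\]
The sketches of two nonzero vectors $X,Z$ agree exactly when the minimum of $\pi$ on $S(X)\cup S(Z)$ is attained in $S(X)\cap S(Z)$. So if all elements of the union are equally likely to attain it, then
\[
\Pr[\minhash_\pi(X)=\minhash_\pi(Z)]=\frac{|S(X)\cap S(Z)|}{|S(X)\cup S(Z)|}.
\]

Pratap and Kulkarni~\cite{PK} studied data whose set of features changes, as it does when a word joins a dictionary. Their algorithm $\liftperm$ turns $\pi$ into a permutation $\pi'$ of $[d+1]$. Their algorithm $\lifthash$ computes the sketch under $\pi'$ from the old sketch, with one evaluation of $\pi$.

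\medskip
\noindent\textbf{Problem statement: correctness of feature insertion.}
The updated sketch is useful because the ones of the updated vector remain equally likely to attain the minimum. The main theorem of~\cite[Section 3.1]{PK} states that this holds with probability $1-O(k/d)$, when the vector has at most $k$ ones and the position is uniformly random. Our aim is a simpler proof of that theorem, for the same algorithm and every minwise independent $\pi$.

\subsection{Our contribution:}
\begin{itemize}
\item \textbf{Contribution 1:} We prove the main theorem directly from the definition, in an exact form (Theorem~\ref{thm:lift}). The minwise condition fails if and only if a one is inserted immediately before another one. We also verify its companion statement, the correctness of $\lifthash$ (Theorem~\ref{thm:hash}).
\item \textbf{Contribution 2:} We obtain the minwise guarantees of~\cite{PK} for multiple insertions and for deletions by the same argument (Theorems~\ref{thm:multi} and~\ref{thm:drop}).
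\end{itemize}

\subsection{Our technique and its advantages:}
The proof in~\cite{PK} uses five propositions, a claim and a concluding case analysis. It derives a three-part formula for $\pi'$, constructs a bijection between supports for each value of the inserted bit, and follows the minimum through each bijection. In doing so it distinguishes whether the minimum is at the new feature, and whether its rank is shifted.

We use only that $\liftperm$ repeats one entry of $\pi$ and then raises entries by at most one. Unless both copies belong to ones of the vector, we erase a copy that belongs to a zero. The remaining $d$ entries are ordered exactly as in $\pi$, so the hypothesis on $\pi$ applies at once. We never ask where the minimum is or which entries were raised, and the two values of the inserted bit are treated together.

\subsection{Relation to earlier work:}
The algorithms and the original theorems are due to Pratap and Kulkarni, and theirs is the only earlier proof of the insertion theorem that we know. We keep two of their ideas: a random position usually misses a sparse support, and the new order should be compared with the old one. The correspondence left by our erasure is, on the supports, their bijection. What we add is a way to see it without cases, together with the exact criterion for failure. The fact that minwise independent families pass to smaller dimensions is also known from other work; see~\cite[Remark 5]{IR} and the reference there. Bury \textit{et al.}~\cite{BSS} study a different dynamic problem, in which the sets change within a fixed universe.

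\paragraph{Organization of the paper:}
Section~\ref{sec:background} fixes the terminology. Section~\ref{sec:one} contains the whole proof of the main theorem. Sections~\ref{sec:many} and~\ref{sec:deletion} give the extensions, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

We write $|X|=|S(X)|$, call $\pi(i)$ the \emph{rank} of position $i$, and put $\min\emptyset=\infty$. The \emph{winner} of a nonzero vector $X$ under $\pi$ is the position of least rank in $S(X)$.

\begin{definition}[Minwise independent permutations~\cite{BCFM}]
A random permutation $\pi$ of $[d]$ is \emph{minwise on} $X\in\{0,1\}^d$ if
\begin{equation}\label{eq:minwise}
\Pr_\pi\big[\pi(u)=\min\pi(S(X))\big]=\frac1{|X|}\qquad\text{for every }u\in S(X).
\end{equation}
It is \emph{minwise independent} if it is minwise on every $X\in\{0,1\}^d$.
\end{definition}

Thus~\eqref{eq:minwise} says that the winner is uniform on the support, and it holds vacuously for $X=0$. Throughout, the data, the inserted bits and the positions of the updates are chosen independently of $\pi$.

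\section{Analysis of feature insertion}

\subsection{One feature insertion -- $\liftperm$ and $\lifthash$:}\label{sec:one}

Inserting a bit $b$ into $X\in\{0,1\}^d$ at position $r\in[d]$ gives
\[
X'=(x_1,\dots,x_{r-1},\,b,\,x_r,\dots,x_d).
\]
We restate Algorithms 1 and 2 of~\cite{PK}.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
Repeat the $r$-th entry: $\pi'\gets(\pi(1),\dots,\pi(r),\pi(r),\dots,\pi(d))$.\;
Add $1$ to every entry that is at least $\pi(r)$, except the entry at position $r$.\;
\Return $\pi'$
\caption{$\liftperm(\pi,r)$.}\label{alg:lift}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\lIf{$h_{old}<\pi(r)$}{\Return $h_{old}$}
\lElseIf{$b=1$}{\Return $\pi(r)$}
\lElse{\Return $h_{old}+1$}
\caption{$\lifthash(\pi,r,b,h_{old})$.}\label{alg:hash}
\end{algorithm}
\medskip

Algorithm~\ref{alg:lift} returns a permutation, because its second line turns the values $1,\dots,d$ outside position $r$ into $[d+1]\setminus\{\pi(r)\}$. The following example shows the idea of the proof.

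\begin{example}
Take $X=(0,1,0,1,0)$, $\pi=(2,5,3,4,1)$, $r=3$ and $b=1$. Write $X'$ above $\pi'$ and erase the fourth column, whose bit is zero:
\[
\begin{pmatrix}0&1&1&\mathbf0&1&0\\2&6&3&\mathbf4&5&1\end{pmatrix}
\longrightarrow
\begin{pmatrix}0&1&1&1&0\\2&6&3&5&1\end{pmatrix}.
\]
The top row is now $X$ with its third bit overwritten. The bottom row has the same relative order as $\pi$.
\end{example}

\begin{theorem}[Main theorem of~\cite{PK}, exact form]\label{thm:lift}
Let $\pi$ be a minwise independent permutation of $[d]$, let $X\in\{0,1\}^d$ with $|X|\le k$, and let $b\in\{0,1\}$. For each $r\in[d]$, the permutation $\pi'=\liftperm(\pi,r)$ is minwise on $X'$ if and only if $b\,x_r=0$. Consequently, for $r$ uniform in $[d]$, it is minwise on $X'$ with probability
\[
1-\frac{b\,|X|}{d}\ \ge\ 1-\frac kd .
\]
\end{theorem}

\begin{theorem}[\cite{PK}]\label{thm:hash}
For every permutation $\pi$ and all $X,r,b$, if $h_{old}=\minhash_\pi(X)$ and $\pi'=\liftperm(\pi,r)$, then $\lifthash(\pi,r,b,h_{old})=\minhash_{\pi'}(X')$.
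\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lift}}]
Fix $r$ and write $X'$ above $\pi'$, where each $t^*$ stands for $t$ or $t+1$:
\[
\begin{pmatrix}
x_1&\cdots&x_{r-1}&b&x_r&x_{r+1}&\cdots&x_d\\
\pi(1)^*&\cdots&\pi(r-1)^*&\pi(r)&\pi(r)+1&\pi(r+1)^*&\cdots&\pi(d)^*
\end{pmatrix}.
\]
If $b=x_r=1$, then column $r+1$ always loses to column $r$, so~\eqref{eq:minwise} fails. Otherwise one of these two columns has bit $0$ and cannot win; erase it. The top row becomes a vector $Y\in\{0,1\}^d$ that does not depend on $\pi$. The bottom row becomes $(\pi(1)^*,\dots,\pi(d)^*)$. It has the same relative order as $\pi$, since its entries are distinct and integers $s<t$ satisfy
\begin{equation}\label{eq:order}
s^*\le s+1\le t\le t^*.
\end{equation}
Hence the winning column is the winner of $Y$ under $\pi$. By hypothesis, this is uniform among the columns with bit $1$, as required. Finally, $b\,x_r=1$ for exactly $b\,|X|$ of the $d$ values of $r$.
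\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hash}}]
The ranks of the old features change by the increasing map $t\mapsto t+\mathbf 1_{\{t\ge\pi(r)\}}$. So the least rank of an old one becomes $h_{old}+\mathbf 1_{\{h_{old}\ge\pi(r)\}}$. The new feature has rank $\pi(r)$, and it lowers this minimum exactly when $b=1$ and $h_{old}\ge\pi(r)$. This is the rule of Algorithm~\ref{alg:hash}.
\end{proof}

\begin{remark}
For fixed $r$, every set $U\subseteq[d+1]$ is the support of some $X'$. So Theorem~\ref{thm:lift} says that $\pi'$ satisfies the minwise condition on precisely those sets that do not contain both $r$ and $r+1$. In particular, when $x_r=0$ it does so on all subsets of $S(X')$ and for both values of $b$. For a set $U$ fixed before $r$ is drawn, the condition fails with probability at most $|U|/d$.
\end{remark}

\begin{remark}
For two nonzero data points $X,Z$, apply Theorem~\ref{thm:lift} to their coordinatewise OR. With probability at least $1-|S(X)\cup S(Z)|/d$ over $r$, the collision probability of the updated sketches is exactly the Jaccard similarity of the updated points.
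\end{remark}

\subsection{Multiple feature insertions -- $\mathrm{multipleLiftPerm}$:}\label{sec:many}

Let $M=\{m_1<\dots<m_n\}\subseteq[d]$ be a set of $n$ distinct positions, and form $X'$ by inserting a bit $b_i$ immediately before $x_{m_i}$ for each $i$. Algorithm 4 of~\cite{PK} computes a permutation $\pi'_M$ by $n$ successive calls to $\liftperm$. The $i$-th call uses $r=m_i+i-1$, which is the position of $x_{m_i}$ at that time.

\begin{theorem}\label{thm:multi}
Let $\pi$ be minwise independent and $|X|\le k$. If $b_i\,x_{m_i}=0$ for all $i$, then $\pi'_M$ is minwise on $X'$. For a uniformly random $n$-element set $M$, this happens with probability at least $1-kn/d$.
\end{theorem}

\begin{proof}
Label the original columns $1,\dots,d$, and give each new column the label of the column whose rank it copies. The labels in $M$ then occur twice, and the others once. Whenever $\pi(j)<\pi(j')$, every column labelled $j$ has smaller rank than every column labelled $j'$. Indeed, this is true initially, copying preserves it, and the second line of Algorithm~\ref{alg:lift} preserves it by~\eqref{eq:order} and the distinctness of the resulting ranks.

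Erase one column with bit $0$ from each of the $n$ pairs. As before, we are left with a fixed vector in $\{0,1\}^d$ above a row ordered like $\pi$, so the winner is uniform. Each element of $S(X)$ lies in a random $M$ with probability $n/d$, so $M$ meets $S(X)$ with probability at most $kn/d$.
\end{proof}

\section{Analysis of feature deletion}\label{sec:deletion}

The algorithm $\dropperm(\pi,r)$ of~\cite{PK} erases the $r$-th entry of $\pi$ and subtracts $1$ from every entry larger than $\pi(r)$. For multiple deletions it is applied repeatedly.

\begin{theorem}[\cite{PK}]\label{thm:drop}
If $\pi$ is minwise independent, then so is $\pi'=\dropperm(\pi,r)$ for every $r\in[d]$. Hence the same holds after any sequence of deletions.
\end{theorem}

\begin{proof}
Given $X'\in\{0,1\}^{d-1}$, let $Y$ be $X'$ with a zero inserted at position $r$. Write $Y$ above $\pi$ and erase that column, which cannot win. The subtraction preserves the order of the remaining ranks and leaves $X'$ above $\pi'$. So the winning column is unchanged, and it is uniform among the columns with bit $1$.
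\end{proof}

\begin{remark}
Theorems~\ref{thm:multi} and~\ref{thm:drop} concern the permutations. We do not reprove the two batch formulas for the sketch in~\cite{PK}, which play no part in the main theorem and need correction as printed. For $\pi=(1,2)$, $X=(0,1)$, $M=\{1\}$ and $b_1=1$, $\mathrm{multipleLiftHash}$ returns $2$. For $\pi=(1,2,3)$, $X=(1,0,1)$ and $M=\{1,2\}$, $\mathrm{multipleDropHash}$ returns $2$. In both cases the updated sketch is $1$. Applying the single-feature rules repeatedly avoids the problem.
\end{remark}

\section{Conclusion and open questions}\label{sec:conclusion}

Unless a one is inserted immediately before another one, an insertion reduces to overwriting a bit under the old permutation. This proves the main theorem of~\cite{PK} with the sharp bound $k/d$. The proof uses~\eqref{eq:minwise} only for a single vector with at most $k+1$ ones, so the $(k+1)$-restricted minwise independence of~\cite{BCFM} is already enough.

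Pratap and Kulkarni ask for extensions to dense data, for adversarial positions, and for better guarantees. Theorem~\ref{thm:lift} shows that a finer analysis of a single call to $\liftperm$ cannot provide these, as long as~\eqref{eq:minwise} is required conditionally on the position. One must change either the algorithm or the form of the guarantee.

\begin{thebibliography}{9}

\bibitem{BCFM}
A.~Z. Broder, M.~Charikar, A.~M. Frieze and M.~Mitzenmacher.
Min-wise independent permutations.
\emph{Journal of Computer and System Sciences} 60(3):630--659, 2000. Preliminary version in STOC 1998.

\bibitem{BSS}
M.~Bury, C.~Schwiegelshohn and M.~Sorella.
Efficient similarity search in dynamic data streams.
arXiv:1605.03949, 2016.

\bibitem{IR}
E.~Iurlano and G.~R. Raidl.
SAT-based search for minwise independent families.
arXiv:2412.11811, 2024.

\bibitem{PK}
R.~Pratap and R.~Kulkarni.
Minwise-independent permutations with insertion and deletion of features.
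arXiv:2308.11240, 2023.

\end{thebibliography}
\end{document}
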